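\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{{\rm KL}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bPhi}{{\bm\Phi}}

\begin{document}

\title{HPnP: Consistent Pose Estimator for Hashed 3D Maps with Order-Optimal Scene Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Perspective-n-Point (PnP) solver needs the 3D points of a map, and these points disclose the scene. We determine how much a map has to disclose. Our model has correct matches, Gaussian image noise of a known small level $\sigma$, and points drawn independently from an unknown bounded scene that is at least as spread out as a surface. We protect coordinates and do not treat descriptors. The map is encoded in blocks of a fixed number $g$ of points. The leakage $\ell$ of a block bounds the Kullback--Leibler divergence of its code from a law that does not depend on the scene. For a query that matches $n$ blocks, we prove that the minimax mean squared pose error has order $\max\{\sigma^2/n,\ \sigma^{2+g}/(n\ell)\}$, provided that $n\min\{1,\ell/\sigma^g\}$ exceeds a constant times $\log(1/\sigma)$. The lower bound covers every block encoder and every estimator. The upper bound is attained by \emph{HPnP}, which stores short hashes of the points and finds the pose by voting followed by bias-eliminated least squares. For example, take $g=2$, let the query match a constant fraction of $N$ blocks, and let $\log(1/\sigma)\ll N\ll\sigma^{-2}$. Then the entire map is asymptotically indistinguishable from one generated without the scene, and the pose error has the same order as with the unprotected map.
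\end{abstract}

\section{Introduction}
The Perspective-n-Point (PnP) problem asks for the pose of a calibrated camera from $n$ points of a 3D map and their images. It is the last step of visual localization in robotics and augmented reality, where a map is built once and then handed to many devices or to a cloud service. Whoever receives the map also receives the layout of the mapped place. Sparse maps can even be inverted into detailed pictures~\cite{invert}.

Zeng \emph{et al.}~\cite{cpnp} examined PnP as a statistical problem. Their solver CPnP removes the bias of a linear least-squares solution, so that its error decays as $1/\sqrt n$ at any fixed noise level. Accuracy can therefore come from many poor correspondences as well as from a few good ones. This raises the question of how little a map has to say. Can its entries be so uninformative that the whole map hides the scene, while together they still determine the pose?

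Work on privacy-preserving localization has approached this question by replacing points with lines or by swapping their coordinates~\cite{lines,ppl,perm}. Attacks have approximately recovered the points from these representations~\cite{attack1,attack2}. One could instead add noise to the map and eliminate the resulting bias, but noise that hides the scene costs a great deal of accuracy (Remark~\ref{rem:noise}). We know of no representation of map geometry with a proof that it hides the scene, and of no limit on what such a representation could achieve.

In this paper, we answer the question with a {\bf h}ashed {\bf PnP} (HPnP) scheme and a matching lower bound. The scheme rests on a count. Divide space into voxels whose side is the image noise level $\sigma$. Someone who knows the surfaces of the scene still has about $\sigma^{-2}$ candidate voxels for a feature point. Someone who knows its viewing ray has only about $\sigma^{-1}$. A hash of the voxel with about $\sigma^{-1}$ possible values looks random to the first party and can be checked by the second. The client does not know its viewing rays in the world frame, since they depend on the pose. We show that the hashes suffice to find that pose, and that the errors caused by voxels and hash collisions can be averaged out without bias.

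The contributions are as follows. They assume correct matches, small Gaussian noise of known level, independent points that are spread at least like a surface, and blocks of a fixed size $g$. ($i$) We give an encoder that leaks $O(\sigma^g)$ nats per block about the scene, and an estimator with mean squared error (MSE) $O(\sigma^2/n)$ once $n$ exceeds a constant times $\log(1/\sigma)$. Leakage can be reduced further at a proportional cost in MSE, down to order $\sigma^g\log(1/\sigma)/n$. ($ii$) We prove that no block encoder and no estimator improves on this trade-off, or on its range, by more than constant factors. The results are theoretical. We have not optimized the constants, and we report no experiments.

\section{Related Works}
Solvers such as EPnP~\cite{epnp} handle any number of known points in linear time. CPnP~\cite{cpnp} adds consistency, and a later variant treats triangulated points with estimated covariances~\cite{stereo}. Our last step follows their plan of correcting the normal matrix of the linearized projection equations. Here the solver has no coordinates at all, only a hash that it can test.

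Line clouds~\cite{lines} replace each point by a random line through it. Paired-point lifting~\cite{ppl} and coordinate permutation~\cite{perm} encode two points at a time. These are block encoders in our sense, with $g=1$ or $g=2$. Line clouds were attacked in~\cite{attack1}, and~\cite{attack2} attacks this family of methods using the neighborhoods of points. New obfuscations continue to be proposed in response~\cite{dual}. Formal guarantees exist for two different tasks: local differential privacy for descriptors~\cite{ldp}, and interactive secure computation of the pose~\cite{snail}. We study a map that is published once and faces an adversary with unlimited computing power. An adversary who obtains images that match the scene, as in~\cite{poses}, is outside our model.

Our encoder uses a classical idea from cryptography. A short universal hash of a high-entropy value is nearly uniform~\cite{bbcm}, and it can be decoded by someone who holds a correlated observation. This underlies secure sketches~\cite{dors} and, most closely, the hashing construction of~\cite{frs}. Our collision weights are those of local hashing for frequency estimation~\cite{olh}, and we split Gaussian noise as in data fission~\cite{fission}. What is new here is the use of the gap between a surface and a ray, the estimator for an unknown pose, and the lower bound.

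\section{Problem Formulation}
{\bf Notations:} A superscript $o$ marks a true value. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\KL$ for the Kullback--Leibler divergence. Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on the numbers $A,B,g$ introduced below.

The scene lies in the unit ball. A pose is $\bt={\rm vec}([{\bf R}~{\bf t}])\in\mathbb R^{12}$ and belongs to
\[
\Theta=\{\bt:\ {\bf R}\in{\rm SO}(3),\ t_3\ge2,\ \|{\bf t}\|\le B\},\qquad B\ge3 .
\]
The depth and the normalized image of a point $\bp$ are
\[
d_\bt(\bp)={\bf e}_3^\top({\bf R}\bp+{\bf t}),\quad
\pi_\bt(\bp)=\frac{[{\bf e}_1~{\bf e}_2]^\top({\bf R}\bp+{\bf t})}{d_\bt(\bp)} .
\]
Depths are at least $1$ on the unit ball and at least $1/2$ on the ball of radius $3/2$. On the latter ball there is a constant $L\ge1$ such that
\begin{equation}\label{lip}
\|\pi_\bt(\bx)-\pi_{\bt'}(\bx')\|\le L(\|\bt-\bt'\|+\|\bx-\bx'\|).
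\end{equation}

The map has $N$ blocks of $g$ points each. An \emph{encoder} is an arbitrary randomized mapping $Q$ of a block to a code $Z$. It is applied independently to every block, and only the codes are published. A query gives, for all points of $n$ specified blocks, the correctly matched image points
\[
\bq=\pi_{\bt^o}(\bp)+{\bm\epsilon}.
\]
For $g=1$ these are simply $n$ matches. The estimator sees the codes and the query.

\begin{assumption}\label{as:noise}
The noises ${\bm\epsilon}$ are $\mathcal N(0,\sigma^2{\bf I}_2)$ with known $\sigma$. They are independent of each other, of the points and of the codes.
\end{assumption}

\begin{assumption}\label{as:scene}
The points are independent. The law of each point belongs to the class $\mathcal S$ of probability measures on the unit ball that give mass at most $Ar^2$ to every ball of radius $r$. Here $A\ge16$ is fixed.
\end{assumption}

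The laws are unknown and may differ between points. For suitable $A$, the class contains bounded densities on a given finite union of smooth surface patches, including planes, and bounded densities on solids. It excludes scenes concentrated on curves. The randomness describes where on the surfaces the features happen to lie.

We say that $Q$ has \emph{leakage at most $\ell$} if there is a law $Q_0$ such that
\begin{equation}\label{leak}
\KL\big(Q(\mu_1\otimes\dots\otimes\mu_g)\,\|\,Q_0\big)\le\ell
\quad\text{for all }\mu_\alpha\in\mathcal S ,
\end{equation}
where $Q(\cdot)$ is the law of the code. To interpret~\eqref{leak}, let $Y$ be any description of the scene given which Assumption~\ref{as:scene} holds. Divergences add over blocks, so the mutual information between $Y$ and the entire map is at most $N\ell$. By Pinsker's inequality, the map is within total variation $\sqrt{N\ell/2}$ of a map simulated from $Q_0$, whatever $Y$ is. Suppose that an attacker knows one function of $Y$ and wants to guess another. Then the map raises the probability of success by at most $\sqrt{N\ell/2}$.

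Assumption~\ref{as:scene} also makes the pose identifiable, so no separate exclusion of critical configurations is needed.

\begin{lemma}\label{lem:id}
There is $\eta>0$, depending only on $A$ and $B$, such that for all $\mu\in\mathcal S$ and all distinct $\bt,\bt'\in\Theta$,
\[
\mu\{\bp:\|\pi_\bt(\bp)-\pi_{\bt'}(\bp)\|\le\eta\|\bt-\bt'\|\}\le1/16 .
\]
\end{lemma}
Appendix~\ref{app:id} contains the proof.

\section{Hashed Map: A Consistent Pose Estimate}
We first describe the encoder. We then locate the pose to within $O(\sigma)$ by voting, and refine it by a least-squares step whose equations are exactly unbiased. Throughout, $\sigma\le1/8$.

\subsection{Map Encoding}
Fix a scale $h\in[\sigma,1/8]$. The \emph{label} of a point $\bp$ is $y=({\bf v},{\bf s})$, where ${\bf v}=\lfloor\bp/h\rfloor$ is its voxel. The vector ${\bf s}\in\{0,1\}^3$ has independent random entries with mean $\bp/h-{\bf v}$. A label determines two corners of the voxel,
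\[
\bx(y)=h{\bf v},\qquad \bx'(y)=h({\bf v}+{\bf s}).
\]
Both are within $2h$ of $\bp$. The first is a function of $\bp$, and the second satisfies $\E[\bx'(y)\mid\bp]=\bp$. Let $\mathcal Y_h$ be the set of all labels with $\|\bx(y)\|\le5/4$. It contains every true label, and all its corners lie in the ball of radius $3/2$.

The labels compatible with a pose and an image point form the list
\[
\mathcal L_h(\bt,\bq,w)=\{y\in\mathcal Y_h:\ \|\pi_\bt(\bx(y))-\bq\|\le wh\}.
\]
For $w\ge1$, their voxels lie in a cylinder of radius $O(wh)$ and bounded length around the viewing ray. Comparing volumes gives a constant $C_0\ge1$ with
\begin{equation}\label{list}
|\mathcal L_h(\bt,\bq,w)|\le C_0w^2/h .
\end{equation}
We fix the constants
\begin{gather*}
a=3L+\sqrt{2\log(4g)},\qquad b=(a+2L+3)/\eta,\\
a_*=L(b+2)+2\sqrt{\log(2g)} .
\end{gather*}
Let $K_h$ be the least power of two that is at least $8(C_0a^2/h)^g$.

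To encode a block at scale $h$, draw $H_1,\dots,H_g$ independently from a three-wise independent uniform family of functions from $\mathcal Y_h$ to strings of $\log_2K_h$ bits. Truncated quadratic polynomials over a binary field give such a family with seeds of $O(\log(1/h))$ bits~\cite{wc}. For a tuple $\by=(y_1,\dots,y_g)$, put
\[
H(\by)=H_1(y_1)\oplus\dots\oplus H_g(y_g),
\]
where $\oplus$ is bitwise addition modulo two. The code consists of the seeds and of $z=H(\by^o)$, where $\by^o$ is the tuple of true labels.

The function $H$ is also three-wise independent and uniform. Indeed, among two or three distinct tuples, one has a label at some position that the others do not share. Its hash is uniform given the hashes of the others, and we can repeat the argument on those.

It remains to choose the scales. A parameter $k\le n/2$ controls the trade-off between leakage and accuracy. Set $m=\lceil128\log(k/\sigma)\rceil$ and suppose that $m\le k$. Let $h_j=2^{J-j}\sigma$ for $j=1,\dots,J$, where $J$ is the largest integer with
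\begin{equation}\label{h1}
h_1\le\min\{1/8,\ \sigma(k/m)^{1/g}\}.
\end{equation}
Each block independently receives one public \emph{level}:
\begin{itemize}
\item voting level $j$ with probability $m/n$, for each $j\le J$, in which case it is encoded at scale $h_j$;
\item the final level with probability $k/n$, in which case it is encoded at scale $\sigma$;
\item otherwise the blank level, for which nothing is stored.
\end{itemize}
These probabilities are valid because $J\le1+\lfloor\log_2(k/m)\rfloor\le k/m$ and $2k\le n$.

\subsection{Coarse-to-Fine Voting}
A matched block of level $j$, with image points $\bq_1,\dots,\bq_g$, \emph{votes} for $\bt$ if some tuple
\[
\by\in\prod_{\alpha=1}^g\mathcal L_{h_j}(\bt,\bq_\alpha,a)
\]
has $H(\by)=z$. Let $\mathcal N_j$ be an $h_j$-net of $\Theta$ with $O(h_j^{-6})$ points, of which $O(1)$ lie in any ball of radius $(2b+1)h_j$.

At level $1$, we select the point of $\mathcal N_1$ with the most votes. At level $j>1$, we do the same among the points of $\mathcal N_j$ within $(2b+1)h_j$ of the previous selection. The last selection is the pilot estimate $\tilde\bt$.

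\subsection{Least-Squares Solution with Bias Elimination}
As in~\cite{cpnp}, we clear the denominator of the projection. The matrix
\[
\bM(\bx,\bq)=[{\bf I}_2~~{-\bq}]\,\big([\bx^\top~1]\otimes{\bf I}_3\big)\in\mathbb R^{2\times12}
\]
is affine in each argument and satisfies
\begin{equation}\label{resid}
\bM(\bx,\bq)\bt=d_\bt(\bx)\,(\pi_\bt(\bx)-\bq).
\end{equation}
Simply inserting the decoded voxels into the normal equations would cause bias. The voxels are rounded, some of them are hash collisions, and the lists depend on the image noise. We remove all three effects.

For each image point of a final-level block, draw a fresh ${\bm\xi}\sim\mathcal N(0,\sigma^2{\bf I}_2)$ and set $\bq^\pm=\bq\pm{\bm\xi}$. Given $\bp$, the two copies are independent, with mean $\pi_{\bt^o}(\bp)$ and covariance $2\sigma^2{\bf I}_2$. For this block, define
\begin{align*}
\mathcal T&=\prod_{\alpha=1}^g\mathcal L_\sigma(\tilde\bt,\bq_\alpha^+,a_*),\\
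{\bf F}(\by)&=\sum_{\alpha=1}^g\bM(\bx(y_\alpha),\bq_\alpha^+)^\top\,\bM(\bx'(y_\alpha),\bq_\alpha^-),\\
{\bf G}&=\sum_{\by\in\mathcal T}\frac{K_\sigma\,{\bf 1}\{H(\by)=z\}-1}{K_\sigma-1}\,{\bf F}(\by).
\end{align*}
The weights in ${\bf G}$ give each false tuple mean zero. The lists and the left factors use only $\bx$ and $\bq^+$. The right factors use $\bx'$ and $\bq^-$, whose errors are independent of these and have mean zero.

Let $\hat\bPhi$ be the average of ${\bf G}$ over the matched final-level blocks, or zero if there are none. Our estimate is
\begin{equation}\label{final}
\hat\bt\in\arg\min\{\|\hat\bPhi\bt\|^2:\ \bt\in\Theta,\ \|\bt-\tilde\bt\|\le b\sigma\}.
\end{equation}
This is a quadratic problem in the pose whose size does not depend on $n$ or $\sigma$. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}
\caption{HPnP: Pose Estimator for a Hashed Map}\label{alg}
\begin{algorithmic}[1]
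\Statex {\bf Input:} codes and image points of $n$ matched blocks.
\Statex {\bf Output:} the estimate $\hat\bt$.
\State Select the pose in $\mathcal N_1$ with the most votes;
\State Repeat locally on $\mathcal N_2,\dots,\mathcal N_J$ to obtain $\tilde\bt$;
\State Split each final-level image point into $\bq^+$ and $\bq^-$;
\State Form the matrices ${\bf G}$ and their average $\hat\bPhi$;
\State Solve~\eqref{final}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:noise} and~\ref{as:scene} hold. There are $\sigma_0,C>0$, depending only on $A,B,g$, such that the following holds whenever $\sigma\le\sigma_0$ and $C\log(1/\sigma)\le k\le n/2$.
\begin{enumerate}
\item The encoder stores $O(\log(1/\sigma))$ bits per block and has leakage at most $C\sigma^gk/n$.
\item For every $\bt^o\in\Theta$, we have $\E\|\hat\bt-\bt^o\|^2\le C\sigma^2/k$.
\item Put $e=\lceil g/2\rceil$. Apart from the single problem~\eqref{final}, and up to powers of $\log(k/\sigma)$, the expected number of operations of the estimator is
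\[
O\big(n+k\sigma^{-e}+(k\sigma^g)^{-(6+e)/g}\big).
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:up} contains the proof. With $k=n/2$, the estimator is $\sqrt n$-consistent at fixed $\sigma$, and the entire map leaks $O(N\sigma^g)$. For $g=2$ this tends to zero when $N\ll\sigma^{-2}$, and the work per matched block in the final step is of order $1/\sigma$, up to logarithms.

\begin{remark}\label{rem:cells}
The guarantee degrades in a controlled way when the attacker knows which points are near each other. Partition the unit ball into $M$ fixed cells, and include the cell of every point in $Y$. The bound on the leakage, averaged over $Y$, is then multiplied by at most $M^g$ (Appendix~\ref{app:up}).
\end{remark}

\section{Lower Bound for All Block Encoders}
We now show that the trade-off in Theorem~\ref{thm:up} cannot be improved. For a leakage budget $\ell\in(0,\infty]$, define
\[
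k_*=n\min\{1,\ \ell/\sigma^g\}.
\]

\begin{theorem}\label{thm:low}
Let Assumption~\ref{as:noise} hold with $\sigma\le1$. There is a fixed $\mu\in\mathcal S$ with the following property. If all points are drawn independently from $\mu$ and the encoder has leakage at most $\ell$, then every estimator, even one that knows $\mu$, satisfies
\[
\sup_{\bt^o\in\Theta}\E\|\hat\bt-\bt^o\|^2\ \ge\ c\max\Big\{\frac{\sigma^2}{1+k_*},\ e^{-Cn\ell/\sigma^g}\Big\}.
\]
\end{theorem}
Appendix~\ref{app:low} contains the proof. It shows that secrecy bounds every Fourier coefficient of the conditional law of the points' angles about the optical axis. The image noise leaves only $O(\sigma^{-g})$ of these coefficients visible.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:noise} and~\ref{as:scene} hold with $\sigma\le\sigma_0$. Consider the worst-case MSE over scenes and poses, minimized over estimators and over encoders with leakage at most $\ell$. If $k_*\ge C\log(1/\sigma)$, it lies within constant factors of
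\[
\max\Big\{\frac{\sigma^2}{n},\ \frac{\sigma^{2+g}}{n\ell}\Big\}.
\]
If $n\ell\le c\sigma^g\log(1/\sigma)$, it is at least $c\sigma$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:up} with $k$ equal to a small constant times $k_*$, and then Theorem~\ref{thm:low}. The last claim follows from the exponential term.
\end{proof}

The case $\ell=\infty$ includes the unprotected map. Thus a leakage of order $\sigma^g$ per block costs only a constant factor in MSE. The least leakage that permits an MSE of order $\sigma^2$ is of order $\sigma^g\log(1/\sigma)/n$, for $n\ge C\log(1/\sigma)$.

\begin{remark}\label{rem:noise}
Take $g=1$ and publish each point with added $\mathcal N(0,\tau^2{\bf I}_3)$ noise. Two slightly translated scenes give codes whose means differ by a constant and whose second moments are $O(1+\tau^2)$. Their squared Hellinger distance is at least $c/(1+\tau^2)$, so a small leakage $\ell$ requires $\tau^2\ge c/\ell$. Next, rotate the camera by $\varphi$ and the points by $-\varphi$ about the optical axis. The query is unchanged, and the divergence between the codes is at most $n\varphi^2/(2\tau^2)$. The worst-case MSE is therefore at least $c\min\{1,1/(n\ell)\}$ for every estimator. When $C\sigma\log(1/\sigma)/n\le\ell\le\sigma$, HPnP achieves $O(\sigma^3/(n\ell))$.
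\end{remark}

\section{Conclusion}
We determined, up to constants, the trade-off between pose accuracy and scene leakage for maps encoded in blocks of fixed size. For independent points spread at least like a surface, hashing followed by bias elimination is order-optimal. It can hide the scene without changing the order of the pose error.

The guarantee has limits. It does not cover descriptors that pin down the positions of the points, or an attacker who holds a matched image. The estimator assumes correct matches and a known noise level, and for $g>1$ it uses only fully matched blocks. Wrong matches, private descriptors and practical constants remain open.

\appendices

\section{Identifiability of the Pose}\label{app:id}
Suppose that Lemma~\ref{lem:id} fails. Then there are $\mu_i\in\mathcal S$, poses at distances $\delta_i=\|\bt_i-\bt_i'\|>0$, and $\eta_i\to0$, such that the sets
\[
E_i=\{\bp:\|\bp\|\le1,\ \|\pi_{\bt_i}(\bp)-\pi_{\bt_i'}(\bp)\|\le\eta_i\delta_i\}
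\]
have $\mu_i$-mass above $1/16$. Let ${\bf X}={\bf R}_i\bp+{\bf t}_i$ and ${\bf X}'={\bf R}_i'\bp+{\bf t}_i'$, and write
\[
{\bf X}'={\bf X}+\delta_i({\bf U}_i{\bf X}+{\bf u}_i),\qquad {\bf I}+\delta_i{\bf U}_i={\bf R}_i'{\bf R}_i^\top .
\]
Since translations are bounded, $c\le\|{\bf U}_i\|+\|{\bf u}_i\|\le C$. Put $\tau=(X_3'/X_3-1)/\delta_i$. Then $|\tau|\le2$ and $1+\tau\delta_i\ge1/(B+1)$. On $E_i$,
\[
\|{\bf U}_i{\bf X}+{\bf u}_i-\tau{\bf X}\|\le(B+1)\eta_i .
\]

Pass to a subsequence along which $({\bf U}_i,{\bf u}_i,\delta_i)$ converges to $({\bf U},{\bf u},\delta)$, with $({\bf U},{\bf u})\ne0$, and the laws of ${\bf X}$ converge weakly to some $\nu$. The measure $\nu$ gives mass at most $Ar^2$ to open balls of radius $r$. Call $\tau$ admissible if $|\tau|\le2$ and $1+\tau\delta\ge1/(B+1)$. Let $\Gamma$ be the compact set of all ${\bf X}$ with $\|{\bf X}\|\le B+1$ and ${\bf U}{\bf X}+{\bf u}=\tau{\bf X}$ for some admissible $\tau$. Every closed neighborhood of $\Gamma$ contains the image of $E_i$ for large $i$. Hence $\nu(\Gamma)\ge1/16$.

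If $\delta=0$, then ${\bf U}$ is skew-symmetric. If $\delta>0$, then ${\bf I}+\delta{\bf U}$ is a rotation. In both cases ${\bf U}$ has rank $0$ or $2$, and no admissible $\tau\ne0$ is an eigenvalue. So $\Gamma$ lies in the union of the curve $\tau\mapsto(\tau{\bf I}-{\bf U})^{-1}{\bf u}$, for admissible $\tau\ne0$, and the set $\{{\bf U}{\bf X}=-{\bf u}\}$, which is a line or empty. This is a countable union of smooth compact arcs. Each arc is covered by a constant multiple of $1/r$ balls of radius $r$, so it is $\nu$-null. This is a contradiction. \hfill$\square$

\section{Leakage, Accuracy and Cost of HPnP}\label{app:up}
The lower bound on $k$ ensures $m\le k$ if its constant is large enough.

\subsection{Leakage}
Let $Q_0$ draw the level and the seeds as the encoder does, and then draw $z$ uniformly. At scale $h$, a voxel has mass at most $Ah^2$. Two independent copies of $\by^o$ therefore coincide with probability $\gamma\le(Ah^2)^g$. By pairwise independence, the $\chi^2$-divergence of $(H,z)$ from its law under $Q_0$ is
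\[
K_h\Big(\gamma+\frac{1-\gamma}{K_h}\Big)-1=(K_h-1)\gamma\le Ch^g .
\]
This is the usual leftover hash calculation. Since $\KL\le\chi^2$ and the level is independent of the points, the leakage is at most
\[
C\Big(\frac mn\sum_{j=1}^Jh_j^g+\frac kn\sigma^g\Big)\le C'\sigma^g\frac kn ,
\]
by~\eqref{h1}. This proves part 1.

For Remark~\ref{rem:cells}, the points stay independent given their cells. Given that a point with law $\mu$ lies in a cell $D$, every voxel has mass at most $Ah^2/\mu(D)$. The mean of $1/\mu(D)$ is at most $M$. So the mean of $\gamma$ is at most $(MAh^2)^g$.

\subsection{Accuracy of the Pilot}
\begin{lemma}\label{lem:vote}
Fix $\bt\in\Theta$ and a block encoded at scale $h\ge\sigma$. It votes for $\bt$ with probability at least $3/4$ if $\|\bt-\bt^o\|\le h$, and at most $1/4$ if $\|\bt-\bt^o\|>bh$.
\end{lemma}
\begin{proof}
Recall that $\Pr(\|{\bm\epsilon}\|>u\sigma)=e^{-u^2/2}$. In the first case, \eqref{lip} gives
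\[
\|\pi_\bt(\bx(y^o_\alpha))-\bq_\alpha\|\le3Lh+\|{\bm\epsilon}_\alpha\|.
\]
By the choice of $a$, each true label misses its list with probability at most $1/(4g)$. If none does, the block votes.

In the second case, there are at most $K_h/8$ listed tuples, by~\eqref{list}. Each false tuple hashes to $z$ with probability $1/K_h$, so false tuples cause a vote with probability at most $1/8$. If the true tuple is listed and $\|{\bm\epsilon}_1\|\le3h$, then
\[
\|\pi_\bt(\bp_1)-\pi_{\bt^o}(\bp_1)\|\le(a+2L+3)h<\eta\|\bt-\bt^o\|.
\]
By Lemma~\ref{lem:id}, the true tuple is thus listed with probability at most $1/16+e^{-9/2}\le1/8$.
\end{proof}

By the Chernoff bound, each voting level has at least $m/2$ matched blocks and the final level has at least $k/2$, except with probability $(J+1)e^{-m/8}$. Condition on such an assignment of levels. For a fixed net point, Hoeffding's inequality shows that the fraction of votes is above $1/2$ in the first case of Lemma~\ref{lem:vote}, and below $1/2$ in the second, except with probability $e^{-m/16}$. All nets together have $O(\sigma^{-6})$ points. So these conclusions hold for all of them, except with total probability
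\[
C\sigma^{-6}e^{-m/16}\le C\sigma^2/k .
\]

On this event, the selection at level $j$ is within $bh_j$ of $\bt^o$. To see this by induction, note that the previous selection is within $2bh_j$ of $\bt^o$. The net point nearest to $\bt^o$ is therefore a candidate, as it also is at level $1$. It receives more than half of the votes, while points farther than $bh_j$ receive less. In particular,
\begin{equation}\label{pilot}
\|\tilde\bt-\bt^o\|\le b\sigma .
\end{equation}
Since $\Theta$ is bounded, the exceptional event contributes $O(\sigma^2/k)$ to the MSE.

\subsection{Accuracy of the Final Step}
Condition on the levels and on all voting blocks, and suppose that the event above holds. The final-level blocks remain independent, and there are at least $k/2$ of them. Write $K=K_\sigma$ and $\bM^o_\alpha=\bM(\bp_\alpha,\pi_{\bt^o}(\bp_\alpha))$. Let $\chi$ be the indicator of $\by^o\in\mathcal T$.

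\emph{Mean.} Fix everything in a block except $H$. The true tuple has weight $1$. By three-wise independence, the weights of the false tuples are uncorrelated, with mean $0$ and variance $1/(K-1)$. Hence
\begin{equation}\label{hashmean}
\E_H{\bf G}=\chi\,{\bf F}(\by^o).
\end{equation}
Now fix the points and all copies $\bq_\alpha^+$. This fixes $\chi$ and the left factors of ${\bf F}(\by^o)$. The variables $\bx'(y_\alpha^o)$ and $\bq_\alpha^-$ are still independent, with means $\bp_\alpha$ and $\pi_{\bt^o}(\bp_\alpha)$. Since $\bM$ is affine in each argument,
\begin{equation}\label{mean}
\E{\bf G}=\E\Big[\chi\sum_\alpha\bM(\bx(y^o_\alpha),\bq_\alpha^+)^\top\bM^o_\alpha\Big].
\end{equation}
By~\eqref{resid}, $\bM_\alpha^o\bt^o=0$. So $\bPhi=\E\hat\bPhi$ satisfies $\bPhi\bt^o=0$ exactly.

\emph{Curvature.} By~\eqref{lip}, \eqref{pilot} and the choice of $a_*$, each true label misses its list with probability at most $1/(2g)$, given the points. Thus $\E[\chi\mid\text{points}]\ge1/2$. When $\chi=1$, the left factor in~\eqref{mean} equals $(\bM_\alpha^o)^\top+O(\sigma)$.

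Take $\bt\in\Theta$ and put ${\bm\Delta}=\bt-\bt^o$. Since depths are at least $1$, \eqref{resid} gives
\[
\|\bM_\alpha^o{\bm\Delta}\|\ge\|\pi_\bt(\bp_\alpha)-\pi_{\bt^o}(\bp_\alpha)\|.
\]
Lemma~\ref{lem:id} now yields
\[
{\bm\Delta}^\top\bPhi{\bm\Delta}\ge\Big(\frac{15}{32}\eta^2-C\sigma\Big)\|{\bm\Delta}\|^2 .
\]
For small $\sigma_0$, it follows that
\begin{equation}\label{curv}
\|\bPhi{\bm\Delta}\|\ge c_0\|{\bm\Delta}\|,\qquad c_0=\eta^2/4 .
\end{equation}

\emph{Variance.} Let $\xi=\max_\alpha\|{\bm\xi}_\alpha\|$. For every listed label, true or false, $\bq^+_\alpha$ is bounded and
\[
\|\pi_{\bt^o}(\bx'(y_\alpha))-\bq_\alpha^-\|\le L(b+2)\sigma+a_*\sigma+2\xi .
\]
Hence, for all $\by\in\mathcal T$,
\[
\|{\bf F}(\by)\|\le C(1+\xi),\qquad\|{\bf F}(\by)\bt^o\|\le C(\sigma+\xi).
\]
By~\eqref{list}, $|\mathcal T|\le C(K-1)$. The properties of the weights then give $\E\|{\bf G}\|^2\le C$ and $\E\|{\bf G}\bt^o\|^2\le C\sigma^2$. Averaging over independent blocks,
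\begin{equation}\label{var}
\E\|\hat\bPhi-\bPhi\|^2\le C/k,\qquad\E\|\hat\bPhi\bt^o\|^2\le C\sigma^2/k .
\end{equation}

\emph{Error.} By~\eqref{pilot}, the true pose is feasible in~\eqref{final}. If $\|\hat\bPhi-\bPhi\|\le c_0/2$, then~\eqref{curv} gives
\[
\tfrac{c_0}2\|\hat\bt-\bt^o\|\le\|\hat\bPhi(\hat\bt-\bt^o)\|\le2\|\hat\bPhi\bt^o\| .
\]
The opposite event has probability at most $C/k$ by~\eqref{var}, and on it the error is at most $2b\sigma$. Both cases contribute $O(\sigma^2/k)$ to the MSE. This proves part 2.

\subsection{Computational Cost}
We suppress logarithms. A list at scale $h$ is enumerated in $O(1/h)$ operations by following the ray. Split the $g$ lists into two halves, and sort the $O(h^{-e})$ partial hashes of each half. Merging the sorted tables decides a vote. Since ${\bf F}$ is a sum of terms that each depend on one label, ${\bf G}$ is obtained in the same way, from the count and the partial sum stored for each hash value.

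Level $1$ thus costs $O(mh_1^{-6-e})$ in expectation. The other voting levels cost $O(m\sigma^{-e})$ in total, and the final level costs $O(k\sigma^{-e})$. Finally, $h_1$ is at least half of the bound in~\eqref{h1}. This proves part 3. \hfill$\square$

\section{Proof of the Lower Bound}\label{app:low}
We use the squared Hellinger distance $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$. It is at most $\KL$, it is subadditive over products, and $\mathsf H$ bounds total variation. For these facts and for the two-point and Fano bounds, see~\cite{tsybakov}. Densities and $L^2$ norms on the torus $\mathbb T^g$ refer to its uniform probability measure.

\subsection{The Scene and the Poses}
For $\rho\in[1/10,1/5]$, let $\mu_\rho$ be the law of
\[
\bp=D\,[\rho\cos\vartheta~~\rho\sin\vartheta~~1]^\top-3{\bf e}_3 ,
\]
where $D$ is uniform on $[5/2,7/2]$ and $\vartheta$ is an independent uniform angle. These points lie in the unit ball. Since $D\rho\ge1/4$, a ball of radius $r$ confines $D$ to a set of probability at most $2r$, and $\vartheta$ to a set of probability at most $4r$. So every law with density at most $2$ with respect to $\mu_\rho$ belongs to $\mathcal S$.

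Let $\mu$ be the uniform mixture of the $\mu_\rho$. It fills a solid region and belongs to $\mathcal S$. Let $\bt_\varphi$ be the pose with ${\bf t}=3{\bf e}_3$ and rotation by $\varphi$ about ${\bf e}_3$. In complex notation, the image of $\bp$ is $\rho e^{\mathrm i(\vartheta+\varphi)}+\epsilon$.

We reveal the value of $\rho$ for every point, which can only help the estimator. Unmatched blocks carry no information about $\varphi$, and matched blocks are independent. We therefore study one block with given $\rho_1,\dots,\rho_g$. Let $P$ be the law of its code $Z$, and let $\nu_Z$ be the conditional law of ${\bm\vartheta}\in\mathbb T^g$ given $Z$.

\subsection{Secrecy Bounds the Fourier Coefficients}
\begin{lemma}\label{lem:fourier}
For every nonzero ${\bm\omega}\in\mathbb Z^g$, we have $\E|\hat\nu_Z({\bm\omega})|^2\le C\ell$.
\end{lemma}
\begin{proof}
Let $u({\bm\vartheta})=\prod_\alpha u_\alpha(\vartheta_\alpha)$, where each $u_\alpha$ is a probability density bounded by $2$. Tilting the law of the block by $u$ gives a product of members of $\mathcal S$. The code then has density $T=\int u\,d\nu_Z\le2^g$ with respect to $P$.

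Both laws of the code satisfy~\eqref{leak}. The triangle inequality for $\mathsf H$ gives $\E(\sqrt T-1)^2\le4\ell$. Since $T$ is bounded, $\E(T-1)^2\le C\ell$.

For an integer $\omega\ne0$,
\[
e^{\mathrm i\omega\vartheta}=(1+\cos\omega\vartheta)+\mathrm i(1+\sin\omega\vartheta)-(1+\mathrm i)\cdot1 .
\]
Hence each nonconstant character of $\mathbb T^g$ is a combination of at most $3^g$ such densities $u$, with bounded coefficients that sum to zero. Its integral against $\nu_Z$ is the same combination of the variables $T-1$.
\end{proof}

\subsection{Information in One Block}
The noise is isotropic. So the moduli $r_\alpha=|q_\alpha|$ are independent of $({\bm\vartheta},Z)$, and their law does not depend on $\varphi$. Given the moduli, the angular errors $\arg q_\alpha-\vartheta_\alpha-\varphi$ are independent of each other and of $({\bm\vartheta},Z)$. Their densities are $v_{\kappa_\alpha}$, where
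\[
v_s(x)\propto e^{-s(1-\cos x)},\qquad\kappa_\alpha=r_\alpha\rho_\alpha/\sigma^2 .
\]
Given $Z$ and the moduli, the observed angles therefore have the smooth positive density $f(\cdot-\varphi{\bf 1})$, where
\[
f=\nu_Z*V,\qquad V=\textstyle\bigotimes_\alpha v_{\kappa_\alpha}.
\]
Also put $W=\bigotimes_\alpha v_{\kappa_\alpha/2}$, $f_W=\nu_Z*W$, $\kappa=1+\max_\alpha\kappa_\alpha$, and $\partial=\sum_\alpha\partial_\alpha$.

The integral of $e^{-s(1-\cos x)}$ has order $(1+s)^{-1/2}$, and $\sin^2x\le2(1-\cos x)$. Consequently,
\[
v_s\le C\sqrt{1+s},\quad v_s\le Cv_{s/2},\quad (v_s')^2/v_s\le Cs\,v_{s/2}.
\]
It follows that $V,W\le C\kappa^{g/2}$ and $(\partial V)^2/V\le C\kappa W$. Thus
\[
\|V\|_2^2+\|W\|_2^2\le C\kappa^{g/2},\qquad\|\partial V\|_2^2\le C\kappa^{1+g/2}.
\]
Parseval's identity and Lemma~\ref{lem:fourier} give
\begin{align}
\E_Z\big[\|f-1\|_2^2+\|f_W-1\|_2^2\big]&\le C\ell\kappa^{g/2},\label{l2}\\
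\E_Z\|\partial f\|_2^2&\le C\ell\kappa^{1+g/2}.\label{h1norm}
\end{align}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(\partial f)^2/f\le\nu_Z*\big((\partial V)^2/V\big)\le C\kappa f_W .
\end{equation}
Where $f<1/2$, we have $f_W\le6(f-1)^2+(f_W-1)^2$. Where $f\ge1/2$, we have $(\partial f)^2/f\le2(\partial f)^2$. Therefore, at every point,
\begin{equation}\label{pw}
\frac{(\partial f)^2}{f}\le2(\partial f)^2+C\kappa\big[(f-1)^2+(f_W-1)^2\big].
\end{equation}
For each fixed $s>0$, $\E\kappa^s$ is at most a constant times $\sigma^{-2s}$. Integrate~\eqref{cs} and~\eqref{pw}, apply~\eqref{l2} and~\eqref{h1norm}, and average over the moduli and the $\rho_\alpha$. The Fisher information of one block then satisfies
\begin{equation}\label{fisher}
I=\E\int\frac{(\partial f)^2}{f}\le\frac C{\sigma^2}\min\Big\{1,\frac\ell{\sigma^g}\Big\}.
\end{equation}

\subsection{The Two Risk Bounds}
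For one block, the squared Hellinger distance between the poses $\bt_0$ and $\bt_\varphi$ is at most
\[
\varphi^2\,\E\int(\partial\sqrt f)^2=\varphi^2I/4 .
\]
By~\eqref{fisher}, for all $n$ blocks it is at most $C\varphi^2k_*/\sigma^2$. Choose $\varphi=c\sigma/\sqrt{1+k_*}$ so that the total variation distance is at most $1/2$. Since $\|\bt_\varphi-\bt_0\|\ge c\varphi$, the two-point bound gives an MSE of at least $c\sigma^2/(1+k_*)$.

For the second bound, let $\ell<\infty$. Compare each $\bt_\varphi$ with the experiment in which the observed angles are uniform and independent of everything else. By~\eqref{l2}, the divergence over $n$ blocks is
\[
n\,\E\int f\log f\le n\,\E\|f-1\|_2^2\le Cn\ell/\sigma^g=:I_0 .
\]
Take $S=\lceil4e^{2I_0}\rceil$ equally spaced values of $\varphi$, with a uniform prior. The mutual information between $\varphi$ and the data is at most $I_0$. By Fano's inequality, every test errs with probability at least
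\[
1-(I_0+\log2)/\log S\ge1/2 .
\]
The poses are at least $c/S$ apart. So the MSE is at least $c/S^2\ge c'e^{-4I_0}$. \hfill$\square$

\end{document}
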